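# The optimal error bound exponent for semidefinite reformulations of rank-one constraint systems and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Pan and Liu gave criteria for the calmness of a rank constraint imposed on a closed set $\Omega$. We ask what can be recovered, when calmness fails, by replacing $\Omega$ with a semidefinite representable set that has the same feasible points. Suppose that the feasible set is a compact semialgebraic set of rank-one positive semidefinite matrices and lies in a hyperplane missing the origin. We prove that some such reformulation satisfies a Hölder error bound with exponent $1/2$. No constraint qualification is needed, but the size of the reformulation is not controlled. The exponent is optimal: we construct a system in this class whose convex hull is calm and for which no semidefinite reformulation, of any size, has a larger exponent. For rectangular rank-one matrices, we construct polyhedral systems with calm convex hulls for which every semidefinite reformulation has an exponentially small exponent. The main tool is a sum-of-squares certificate for the Lipschitz continuity of an arbitrary Lipschitz semialgebraic function. We apply the results to exact Schatten $p$-norm penalties.

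**AMS:** 90C31; 90C22; 14P10

## 1 Introduction

Let $\mathbb X$ be the space $\mathbb R^{n\times m}$ ($n\le m$) or the space $\mathbb S^n$ of symmetric matrices, with the Frobenius norm. Given a closed set $\Omega\subset\mathbb X$, consider the problem
$$\min_{X\in\Gamma_r}f(X),\qquad \Gamma_r:=\{X\in\Omega\mid \operatorname{rank}X\le r\}.\tag{1.1}$$
The rank constraint says that $T_r(X):=\|X\|_*-\|X\|_{(r)}=\sum_{i>r}\sigma_i(X)$ vanishes. Qian, Pan and Liu [1] studied the calmness at $0$ of the mapping $\mathcal S_r(\tau)=\{X\in\Omega\mid T_r(X)=\tau\}$. They derived it from two normal cone criteria and used it to prove that several penalties for (1.1) are exact.

Problem (1.1) depends only on $\Gamma_r$, whereas calmness also depends on $\Omega$. When calmness fails, one may therefore add valid constraints and auxiliary variables, leaving $\Gamma_r$ and the penalty term unchanged. We measure the outcome as follows.

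**Definition 1.1.** Let $\Gamma_r$ be nonempty and compact. A set $\Omega'\supseteq\Gamma_r$ *has exponent* $p\in(0,1]$ if on each bounded subset of $\Omega'$ there is a constant $\kappa$ such that
$$\operatorname{dist}(X,\Gamma_r)\le\kappa\,T_r(X)^p.\tag{1.2}$$

Such a set has the same matrices of rank at most $r$ as $\Omega$. For a closed set with these feasible points, exponent $1$ is equivalent to calmness at every point of $\Gamma_r$ [1, Theorem 3.3]. To keep the convex subproblems of a penalty method within semidefinite programming, $\Omega'$ should be a *spectrahedral shadow*, that is, a projection of the solution set of a linear matrix inequality. We ask which exponents shadows can attain.

The earlier error bounds known to us concern prescribed descriptions. Exponent $1$ was obtained for special sets by Bi and Pan [2], under the criteria of [1], and for reformulations of the quadratic assignment problem in [3]. Without a regularity assumption, Chen, Sun and Zhang [4] obtained for affine $\Omega$ an explicit exponent that is exponentially small in the number of matrix entries. The tightest convex choice of $\Omega'$ is $\operatorname{conv}\Gamma_r$. Helton and Nie [5] conjectured that every convex semialgebraic set is a shadow, but Scheiderer [6] disproved this. Thus the convex hull is not always available.

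Our first contribution concerns positive semidefinite (PSD) matrices of rank one. Suppose that $\Gamma_1$ is compact, semialgebraic and contained in a hyperplane $\langle H,X\rangle=1$. This covers the standard lifting of every quadratically constrained program with a compact feasible set. Theorem 3.2 shows that some shadow has exponent $1/2$, whatever the dimension and the singularities of $\Gamma_1$. The proof gives no bound on the size of the shadow or on $\kappa$.

Our second contribution is to show that this cannot be improved. In Theorem 3.3 the convex hull has exponent $1$, yet no shadow has exponent above $1/2$. For rectangular matrices with $n$ rows, Theorem 3.4 widens the gap to $1$ against $2^{-(n-n_0)}$, where $n_0$ is an absolute constant. Two further examples show that the moment hierarchy [7] does not yield Theorem 3.2, and that the theorem fails in rank two.

Several ideas come from earlier work. The passage between shadows and PSD factorizations is due to Gouveia, Parrilo and Thomas [8]. Sums of squares in tensor products of real closed fields were used to study shadows in [9, 10]. Treating $g(x)-g(u)$ algebraically recalls the Lipschitz saturation of Pham and Teissier [11]. Lemma 3.1 is a valuation-theoretic relative of the preparation theorems in [12, 13]. Theorems 3.3 and 3.4 start from Scheiderer's counterexample.

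## 2 Notation and preliminaries

We write $\Lambda_r$ for the matrices in $\mathbb X$ of rank at most $r$, and $\Lambda_r^+:=\Lambda_r\cap\mathbb S^n_+$. The function $T_r$ is Lipschitz, and
$$\text{every $2\times2$ minor of $X$ has modulus at most }\sigma_1(X)\sigma_2(X)\le\|X\|_F\,T_1(X).\tag{2.1}$$
We use standard facts on semialgebraic sets and Nash germs from [14], and on valued fields from [15].

### 2.1 Spectrahedral shadows

A shadow *of size* $k$ is a set $\{y\mid\exists w:\ \mathcal A(y,w)\succeq0\}$, where $\mathcal A$ is an affine map into $\mathbb S^k$.

**Lemma 2.1** (Scheiderer [6]). *For some $d$ there is a compact convex semialgebraic set $C\subset[-1,1]^d$ that is not a shadow.*

By [10] and duality, one may take an affine copy of the completely positive $5\times5$ matrices of trace one.

### 2.2 Semialgebraic functions and their germs

A *graph function* on $\mathbb R^n$ is a function $\ell(x)=\pm(x_i-\theta(x_{-i}))$. Here $x_{-i}$ omits the coordinate $x_i$, and $\theta:\mathbb R^{n-1}\to\mathbb R$ is semialgebraic and Lipschitz.

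**Lemma 2.2.** *All sets and functions in this lemma are semialgebraic.*

(i) *If $h$ is $C^1$ with bounded gradient on an open set, then that set splits into finitely many pieces, on each of which $h$ agrees with a Lipschitz function on $\mathbb R^n$.*

(ii) *A nowhere dense set is covered by the zero sets of finitely many graph functions.*

(iii) *If $h:\mathbb R^n\to\mathbb R$ is bounded, there is a closed nowhere dense set $Z$ off which $h$ is $C^2$ and $\operatorname{dist}(x,Z)\|\nabla h(x)\|$ is bounded.*

**Proof.** (i) By [16, 17], a semialgebraic set splits into finitely many semialgebraic pieces in which any two points are joined by an arc of length at most a constant times their distance. So $h$ is Lipschitz on each piece. Extend it by the formula $\inf_y\{h(y)+L\|x-y\|\}$.

(ii) Each tangent space of a smooth $k$-dimensional stratum projects onto some coordinate $k$-plane with Jacobian of modulus at least $\binom nk^{-1/2}$. Split the stratum accordingly and decompose it into cells. Up to a set of smaller dimension, it is then covered by graphs of $C^1$ maps with bounded derivatives over open subsets of coordinate planes. Apply (i) to one component of each map, and use induction on $k$.

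(iii) Choose $Z$ so that each $\partial_i^2h$ has locally constant sign off $Z$. On the open segment through $x$ in direction $i$ with half-length $\operatorname{dist}(x,Z)$, the function $h$ is convex or concave. Hence $\operatorname{dist}(x,Z)|\partial_ih(x)|\le2\sup|h|$. $\square$

Let $\alpha$ be an ultrafilter in the Boolean algebra of semialgebraic subsets of $\mathbb R^n$. Call it *generic* if it contains a cube and no nowhere dense set. For generic $\alpha$, identify semialgebraic functions that agree on a member of $\alpha$. These germs form a real closed field $F$, algebraic over $\mathbb R(x_1,\dots,x_n)$, on which partial derivatives are defined.

The bounded germs form a henselian valuation ring $B$. Its residue map is $h\mapsto\lim h\in\mathbb R$, the limit along $\alpha$. Write $a\lesssim b$ if $a/b\in B$, $a\ll b$ if $\lim a/b=0$, and $a\asymp b$ if $a\lesssim b\lesssim a$. A germ is *infinitesimal* if it is $\ll1$. It is *Lipschitz* if it has a globally Lipschitz semialgebraic representative. By Lemma 2.2(i), this holds whenever its gradient is bounded.

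**Lemma 2.3.** *Let $\mathbb R(x_1,\dots,x_n)\subseteq E\subseteq F$ be a field with divisible value group. Then $E$ and $F$ have the same value group. Moreover, let $J$ be a ring with $B\cap E\subseteq J\subseteq B$ such that*
$$h\in B,\quad P\in J[t],\quad P(h)=0,\quad \lim P'(h)\ne0\quad\Longrightarrow\quad h\in J.\tag{2.2}$$
*Then $J=B$.*

**Proof.** The extension $F/E$ is algebraic, so divisibility gives equality of the value groups. Both residue fields are $\mathbb R$. A henselian field of residue characteristic zero has no proper immediate algebraic extension. Hence $B$ is the henselization of $B\cap E$.

By (2.2) with linear $P$, the ring $J$ is local with residue field $\mathbb R$. It is henselian by (2.2), because $B$ is. The universal property of henselization gives a local $(B\cap E)$-homomorphism $B\to J$. By uniqueness, its composite with $J\subseteq B$ is the identity. $\square$

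### 2.3 Kernels and sums of squares

A *kernel* on a product of two sets is a finite sum $\sum_ia_i(x)b_i(u)$ of products of real functions. It is *positive* if all $a_i,b_i$ can be chosen nonnegative. Let $\Sigma$ be the set of finite sums of squares of kernels. It is closed under sums and products and contains the positive kernels. Write
$$f\preccurlyeq(f_1,\dots,f_k)\quad\text{if}\quad\kappa\sum_if_i^2-f^2\in\Sigma\ \text{ for some }\kappa>0.$$

For a function $h$, we abbreviate the kernels $h(x)$ and $h(u)$ to $h$ and $\hat h$, and put $\Delta h:=h-\hat h$. A relation between kernels built from germs holds *along* $\alpha$ if it holds on $A\times A$ for some $A\in\alpha$.

**Lemma 2.4.**

(i) *The relation $\preccurlyeq$ is transitive and is preserved when both sides are multiplied by a kernel. The kernels $f\preccurlyeq(f_1,\dots,f_k)$ are closed under sums and under multiplication by bounded functions of $x$ or of $u$.*

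(ii) *If a relation holds on each of finitely many product sets covering the domain, it holds on the domain.*

(iii) *If $e_1,e_2$ are positive kernels, then $e_1\preccurlyeq e_1+e_2$.*

(iv) *If $e=\sum_ia_i\hat b_i$ with $a_i,b_i\in B$ and $\lambda:=\sum_i\lim a_i\lim b_i\neq0$, then $1\preccurlyeq e$ along $\alpha$.*

**Proof.** For (i), use $2f^2+2g^2-(f+g)^2=(f-g)^2$ and the positivity of $\sup a^2-a^2$. For (ii), refine the cover to a grid partition, take the largest constant, and extend all kernels by zero. For (iii), note that $2e_1e_2+e_2^2$ is positive.

For (iv), subtract limits from the factors to write $e^2-\lambda^2/2=\lambda^2/2+\sum_{j=1}^k c_j\hat d_j$ with $k\ge1$. In each product, one factor is infinitesimal and the other is bounded. After rescaling the factors, $|c_j|,|d_j|\le\eta$ on a member of $\alpha$, where $k\eta^2=\lambda^2/2$. Finally,
$$2(\eta^2+c_j\hat d_j)=(\eta+c_j)(\eta+\hat d_j)+(\eta-c_j)(\eta-\hat d_j)$$
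is positive. $\square$

## 3 Exponents of semidefinite reformulations and examples

We first prove the certificate for Lipschitz functions and deduce the exponent $1/2$. The lower bounds and examples follow.

### 3.1 A certificate for Lipschitz continuity

**Theorem 3.1.** *Let $g:\mathbb R^n\to\mathbb R$ be semialgebraic and Lipschitz, and let $Q$ be a cube. There are a constant $\kappa$ and finitely many kernels $f_j$ such that*
$$\kappa\|x-u\|^2-(g(x)-g(u))^2=\sum_jf_j(x,u)^2\qquad\text{for all }x,u\in Q.$$

The proof is by induction on $n$, and requires a description of $F$ over the germs in $n-1$ variables.

Fix a generic $\alpha$. Let $D\subset F$ consist of $1$ and the germs $|\ell|$ of all graph functions. Its elements are positive, bounded and Lipschitz. Write $x=(x',x_n)$. The image $\alpha'$ of $\alpha$ in $\mathbb R^{n-1}$ is generic, and gives $F'\subseteq F$ and $D'\subseteq D$.

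A *tube* is a pair $(\theta,\rho)$ of Lipschitz germs in $F'$ with $\rho>0$ and $|x_n-\theta|\ll\rho$. Its *coordinate* is the infinitesimal $s=(x_n-\theta)/\rho$. The tube *lies in* a set $A$ if $\{x'\}\times[\theta-\rho,\theta+\rho]\subseteq A$ for all $x'$ in a member of $\alpha'$. If $(\theta_0,\rho_0)$ is another tube, with coordinate $s_0$, and $\rho\ll\rho_0$, then
$$s_0=\varepsilon_1+\varepsilon_2s,\qquad\text{where }\varepsilon_1=\frac{\theta-\theta_0}{\rho_0}\text{ and }\varepsilon_2=\frac{\rho}{\rho_0}\text{ are infinitesimals of }F'.\tag{3.1}$$

**Lemma 3.1.** *Let $\alpha$ be generic.*

(a) *For each $h\in B$ there is $y\in D$ with $y\|\nabla h\|\lesssim1$.*

(b) *Each positive germ is $\asymp$ a product of rational powers of elements of $D$.*

(c) *Each member of $\alpha$ contains a member $\{\ell_1>0,\dots,\ell_k>0\}$, where the $\ell_j$ are graph functions.*

(d) *If $n\ge1$, then after a permutation and sign change of the coordinates one of the following holds.*

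- (I) *There is a Lipschitz $\theta\in F'$ such that $z:=x_n-\theta$ is positive, $z\lesssim y$ for all $y\in D$, and no element of $F'$ is $\asymp z$.*
- (II) *Each $h\in B$ equals $U(\varepsilon,s)$, where $U$ is a Nash germ at the origin, $\varepsilon$ is a tuple of infinitesimals of $F'$, and $s$ is the coordinate of a tube. For each $A\in\alpha$ and each tube $(\theta_0,\rho_0)$, some tube with $\rho\ll\rho_0$ lies in $A$.*

**Proof.** For $n=0$ the assertions are trivial. Let $n\ge1$ and assume (a)–(c) for $\alpha'$. By Lemma 2.2(ii),
$$\text{for each nowhere dense semialgebraic $Z$, some $y\in D$ satisfies }y\lesssim\operatorname{dist}(\cdot,Z).\tag{3.2}$$
Together with Lemma 2.2(iii), this proves (a).

The preorder $\lesssim$ is total and there are finitely many coordinates. We may therefore assume that for each $y\in D$ there is a Lipschitz $\theta\in F'$ with $|x_n-\theta|\lesssim y$.

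By cell decomposition, each $A\in\alpha$ contains a member of the form $\{x'\in A',\ \xi_1(x')<x_n<\xi_2(x')\}$. In view of (c) for $\alpha'$, assertion (c) follows once we find Lipschitz $\theta_1,\theta_2\in F'$ with
$$\xi_1\le\theta_1<x_n<\theta_2\le\xi_2.\tag{3.3}$$

**Case 1: $D$ has a least element for $\lesssim$.** We may take it to be $z=x_n-\theta>0$.

Let $0<b\in F'$. By induction, $b=h\prod_jy_j^{q_j}$ with $h\asymp1$ and $y_j\in D'$, and $y_0\|\nabla h\|\lesssim1$ for some $y_0\in D'$. The smallest $w$ among $y_0$ and the $y_j$ satisfies
$$z\lesssim w,\qquad w\|\nabla b\|\lesssim b.$$
Hence $b$ is Lipschitz if $b\lesssim z$, and $\min(b,w)$ is always Lipschitz.

If $b\asymp z$, then for $\lambda=\lim z/b$ the germ $|x_n-\theta-\lambda b|$ belongs to $D$ and is $\ll z$. This is impossible, so (I) holds.

For (3.3), take $\theta_1=\max(\theta,\xi_1)$, which is Lipschitz because $0\le\theta_1-\theta<z$. Take $\theta_2=\theta+\min(b,w)$ with $b=\xi_2-\theta$. Here $b,w\gg z$ by (I).

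Finally, put $E:=F'(z^{1/k}:k\ge1)$. The value group of $F'$ is divisible. So, by (I), nonzero monomials $az^q$ ($a\in F'$, $q\in\mathbb Q$) with different $q$ have different values. Every nonzero element of $E$ is therefore $\asymp$ a monomial, and the value group of $E$ is divisible. Lemma 2.3 and (b) for $\alpha'$ give (b).

**Case 2: $D$ has no least element.** Given $y\in D$, choose Lipschitz $\tilde\theta,\theta\in F'$ with $y\gg|x_n-\tilde\theta|\gg|x_n-\theta|$. Then $(\theta,|\theta-\tilde\theta|)$ is a tube with $\rho\ll y$.

Apply (3.2) to the graphs of finitely many $\xi\in F'$. We obtain a tube with $\rho\ll|x_n-\xi|$ for all of them. We can also require $\rho\ll\rho_0$ for finitely many given tubes, since $\rho_0\gg|x_n-\theta_0|\in D$. Taking $\xi=\xi_1,\xi_2$ gives (3.3) with $\theta\mp\rho$, and also the second assertion of (II).

Let $0\ne P\in F'[t]$. Up to a constant, $P$ is a product of factors $t-\xi$ and $(t-\xi)^2+\eta^2$. Take any tube with $\rho\ll|x_n-\xi|$ for all these $\xi$. Substituting $x_n=\theta+\rho s$ in each factor gives
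$$P(x_n)=P(\theta)(1+R(s)),\tag{3.4}$$
where $R$ is a polynomial with infinitesimal coefficients in $F'$. Thus $E:=F'(x_n)$ has the value group of $F'$, and (b) follows from Lemma 2.3.

Let $J$ be the set of germs $U(\varepsilon,s)$ described in (II). By (3.1), finitely many of them can be written with a common tube. So $J$ is a ring, and the implicit function theorem gives (2.2). It contains $B\cap E$ by (3.4). Lemma 2.3 gives $J=B$. $\square$

Call a kernel $f$ *small* if $f\preccurlyeq(\Delta x_1,\dots,\Delta x_n)$. Theorem 3.1 says that $\Delta g$ is small on $Q\times Q$.

**Lemma 3.2.** *Suppose that Theorem 3.1 holds in dimension $n-1$. If $g:\mathbb R^n\to\mathbb R$ is semialgebraic and Lipschitz, then $\Delta g$ is small along every generic $\alpha$.*

**Proof.** By assumption, $\Delta b$ is small for every Lipschitz $b\in F'$. We repeatedly use Lemma 2.4(i) and the rule $\Delta(ab)=a\Delta b+\hat b\Delta a$.

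**Case (I).** The kernel $\Delta z$ is small. Since $g$ is Lipschitz, $g=g_0+zh$ with $g_0=g(x',\theta(x'))$ and $h\in B$. Hence
$$\Delta g=\Delta g_0+z\Delta h+\hat h\Delta z.$$
It suffices to prove that the ring $J:=\{h\in B\mid z\Delta h\text{ is small}\}$ equals $B$. We do so in four steps.

*Step 1: $J$ satisfies (2.2).* If $P(t)=\sum_ja_jt^j$ and $P(h)=0$, then
$$0=e\,\Delta h+\sum_j\hat h^j\Delta a_j,\qquad e:=\sum_ja_j\sum_{i<j}h^i\hat h^{j-1-i}.$$
So $ze\Delta h$ is small. The limit of $e$ is $\lim P'(h)\ne0$, and Lemma 2.4(iv) shows that $z\Delta h$ is small.

*Step 2: $J$ contains $B\cap F'$.* For $h\in B\cap F'$, choose $y\in D'$ with $y\|\nabla h\|\lesssim1$. Then $yh$ is Lipschitz, so $y\Delta h=\Delta(yh)-\hat h\Delta y$ is small. Since $z\lesssim y$, we get $h\in J$.

*Step 3: $J$ contains every bounded monomial $az^q$ with $a\in F'$ and $q\in\mathbb Q$.* By Step 2 and Lemma 3.1(b) for $\alpha'$, it suffices to treat a bounded germ
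$$h=\prod_jy_j^{p_j/N},\qquad y_j\in D'\cup\{z\},\quad p_j\in\mathbb Z,\quad N\in\mathbb N.$$

Let $\mathcal R$ be the set of kernels $R=a\hat b$, with positive germs $a,b$, such that $z(R-1)$ is small. It contains $1$. It contains $\hat y_j/y_j$, because $z(\hat y_j/y_j-1)=-(z/y_j)\Delta y_j$. It also contains $R_j:=(\hat y_j/y_j)^{1/N}$, because Lemma 2.4(iii) gives
$$R_j-1\preccurlyeq(R_j-1)(1+R_j+\dots+R_j^{N-1})=R_j^N-1.$$

Moreover, $\mathcal R$ is closed under geometric means. Indeed, let $\mu,\nu$ be the positive square roots of two elements of $\mathcal R$. Then
$$2(\mu\nu-1)=(\mu^2-1)+(\nu^2-1)-(\mu-\nu)^2.$$
Here $(\mu-\nu)^2\preccurlyeq\mu^2-\nu^2$, since $\mu-\nu\preccurlyeq\mu+\nu$ by Lemma 2.4(iii). Consequently $\mathcal R$ contains $\prod_jR_j^{q_j}$ for all dyadic rationals $q_j\ge0$ with $\sum_jq_j\le1$.

Choose $k$ with $2^k\ge\sum_j|p_j|$, and put $v=h^{1/2^k}\in B$. Separating positive and negative exponents gives $\hat v/v=R_+/R_-$ with $R_\pm\in\mathcal R$. Hence
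$$\Delta v=v(1-R_+)-\hat v(1-R_-).$$
Thus $v\in J$, and so $h=v^{2^k}\in J$.

*Step 4: $J=B$.* Let $E=F'(z^{1/k}:k\ge1)$. An element of $B\cap E$ is a quotient of two finite sums of monomials, where the terms in each sum have distinct values. Divide both sums by the dominant term of the denominator. All terms become bounded, and the denominator has limit $1$. Steps 1 and 3 give $B\cap E\subseteq J$. Now apply Lemma 2.3.

**Case (II).** Write $g=U_0(\varepsilon^0,s_0)$ on some $A\in\alpha$, where $s_0$ is the coordinate of a tube $(\theta_0,\rho_0)$. Take a tube $(\theta,\rho)$ that lies in $A$ and has $\rho\ll\rho_0$. With the notation of (3.1), put
$$\varepsilon=(\varepsilon^0,\varepsilon_1,\varepsilon_2),\qquad U(\varepsilon,s):=U_0(\varepsilon^0,\varepsilon_1+\varepsilon_2s).$$
Then $g=U(\varepsilon,s)$. Since the tube lies in $A$, for each real $\sigma\in[-1,1]$ we also have
$$g_\sigma:=g(x',\theta+\sigma\rho)=U(\varepsilon,\sigma)\quad\text{in }F'.$$
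Each $g_\sigma$ is Lipschitz, and $|g_\sigma-g_0|\lesssim\rho$. Moreover $\rho\Delta s=\Delta(x_n-\theta)-\hat s\Delta\rho$ is small. Therefore
$$\Delta g_\sigma\quad\text{and}\quad(g_\sigma-g_0)\Delta s\quad\text{are small for every }\sigma\in[-1,1].\tag{3.5}$$

Regard $\varepsilon,s,\hat\varepsilon,\hat s$ temporarily as indeterminates. In $\mathbb R[[\varepsilon,s,\hat\varepsilon,\hat s]]$, with maximal ideal $\mathfrak m$, let $I$ be the ideal generated by
$$U(\varepsilon,\sigma)-U(\hat\varepsilon,\sigma),\qquad\big(U(\varepsilon,\sigma)-U(\varepsilon,0)\big)(s-\hat s),\qquad\sigma\in[-1,1].\tag{3.6}$$
Write $U=\sum_jc_j(\varepsilon)s^j$, and note that $\varepsilon_2^j$ divides $c_j$. Modulo $I+\mathfrak m^N$, both expressions in (3.6) are polynomials in $\sigma$ that vanish on $[-1,1]$, so their coefficients vanish. Hence
$$U(\varepsilon,s)-U(\hat\varepsilon,\hat s)=\sum_{j\ge1}c_j(\varepsilon)(s^j-\hat s^j)+\sum_{j\ge0}\big(c_j(\varepsilon)-c_j(\hat\varepsilon)\big)\hat s^j$$
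belongs to $I+\mathfrak m^N$ for every $N$. By Krull's intersection theorem it belongs to $I$. It thus lies in the ideal generated by finitely many expressions $G_1,\dots,G_k$ from (3.6).

The ring of Nash germs in $(\varepsilon,s)$ is the henselization of the local ring of $\mathbb R[\varepsilon,s]$ at the origin. So the finitely many germs involved lie in a finitely generated algebra $S$ of Nash germs that is étale over $\mathbb R[\varepsilon,s]$ at the origin. The local ring of $S\otimes_{\mathbb R}S$ at the origin is Noetherian, with completion $\mathbb R[[\varepsilon,s,\hat\varepsilon,\hat s]]$. By faithful flatness of completion, the ideal membership holds in this local ring. Clearing denominators gives
$$e\,\big(U(\varepsilon,s)-U(\hat\varepsilon,\hat s)\big)=\sum_je_jG_j,\qquad e,e_j\in S\otimes_{\mathbb R}S,\quad e(0)\ne0.$$

Now substitute the germs $\varepsilon,s$. The elements $e,e_j$ become kernels with bounded factors. By (3.5), $e\Delta g$ is small. By Lemma 2.4(iv), so is $\Delta g$. $\square$

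**Proof of Theorem 3.1.** The case $n=0$ is trivial. Assume the theorem in dimension $n-1$.

Let $\ell=\pm(x_i-\theta(x_{-i}))$ be a graph function. Let $g_\ell$ be obtained from $g$ by substituting $\theta(x_{-i})$ for $x_i$. Then $g=g_\ell+h\ell$ with $h$ bounded, so
$$\Delta g=\Delta g_\ell+h\ell-\hat h\hat\ell.$$
By induction, $\Delta g_\ell$ and $\Delta\ell$ are small on $Q\times Q$. Where $\ell\ge0\ge\hat\ell$, Lemma 2.4(iii) gives $\ell\preccurlyeq\Delta\ell$ and $\hat\ell\preccurlyeq\Delta\ell$. Therefore
$$\Delta g\text{ is small on }(Q\cap\{\ell\ge0\})\times(Q\cap\{\ell\le0\}).\tag{3.7}$$

Call a semialgebraic set $A\subseteq Q$ *good* if $\Delta g$ is small on $A\times Q$. We claim that every ultrafilter $\alpha$ containing $Q$ contains a good set.

If $\alpha$ is not generic, it contains a set $Q\cap\{\ell=0\}$ by Lemma 2.2(ii). This set is good by (3.7), applied to $\ell$ and $-\ell$.

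If $\alpha$ is generic, Lemmas 3.2 and 3.1(c) give a member $A=\{\ell_1>0,\dots,\ell_k>0\}\subseteq Q$ such that $\Delta g$ is small on $A\times A$. The rest of $Q$ is covered by the sets $\{\ell_j\le0\}$. So $A$ is good by (3.7) and Lemma 2.4(ii).

Finitely many good sets cover $Q$, since otherwise their complements in $Q$ would extend to an ultrafilter containing no good set. Lemma 2.4(ii) completes the proof. $\square$

### 3.2 Reformulations with exponent $1/2$

**Theorem 3.2.** *Let $\Gamma_1\subset\Lambda_1^+$ be nonempty, compact and semialgebraic. Suppose that $\langle H,X\rangle=1$ on $\Gamma_1$ for some $H\in\mathbb S^n$. Then there is a compact shadow $\Omega'$ with $\Gamma_1\subseteq\Omega'\subseteq\mathbb S^n_+$ that has exponent $1/2$.*

**Proof.** Choose $R$ with $\operatorname{tr}X\le R$ on $\Gamma_1$, and put
$$W:=\{u\in\mathbb R^n\mid u^{\mathsf T}Hu=1,\ \|u\|^2\le2R\}.$$
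Let $m_{ik}:=x_iu_k-x_ku_i$. For $x,u\in W$,
$$x_ix_j-u_iu_j=\sum_{k,l}H_{kl}(x_ix_ju_ku_l-u_iu_jx_kx_l)=\sum_{k,l}H_{kl}(x_ju_l\,m_{ik}+x_ku_i\,m_{jl}).$$
So every entry of $xx^{\mathsf T}-uu^{\mathsf T}$ is $\preccurlyeq(m_{ik})_{i<k}$.

Apply Theorem 3.1 to $g=\operatorname{dist}(\cdot,\Gamma_1)$ on $\mathbb S^n$. By transitivity,
$$g(xx^{\mathsf T})-g(uu^{\mathsf T})\preccurlyeq(m_{ik})_{i<k}\quad\text{on }W\times W.$$
We have $\sum_{i<k}m_{ik}^2=\langle\|u\|^2I-uu^{\mathsf T},xx^{\mathsf T}\rangle$, and each $Z\in\Gamma_1$ equals $xx^{\mathsf T}$ for some $x\in W$. Hence, for some $\kappa$, the function
$$\varphi(Z,u):=\kappa\langle\|u\|^2I-uu^{\mathsf T},Z\rangle-g(uu^{\mathsf T})^2$$
is a finite sum of squares of kernels $f_j$ on $\Gamma_1\times W$.

Since $\varphi$ is bounded there, the functions $f_j(\cdot,u)$ span a finite-dimensional space of bounded functions on $\Gamma_1$. Let $a(Z)$ be the vector of values of a basis. Then
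$$\varphi(Z,u)=\langle P(u),a(Z)a(Z)^{\mathsf T}\rangle\quad\text{with }P(u)\succeq0.$$
Let $\mathcal L$ be the affine hull of $\{(Z,a(Z)a(Z)^{\mathsf T})\mid Z\in\Gamma_1\}$, and let $R'=\sup\|a\|^2$. Define
$$\Omega':=\{X\succeq0\mid\operatorname{tr}X\le R,\ \exists M\succeq0:\ \operatorname{tr}M\le R',\ (X,M)\in\mathcal L\}.$$
This is a compact shadow containing $\Gamma_1$. Affine identities extend to $\mathcal L$. So every $X\in\Omega'$ satisfies $\langle H,X\rangle=1$ and $\varphi(X,u)=\langle P(u),M\rangle\ge0$ for all $u\in W$.

Let $X\in\Omega'$ and $\tau=T_1(X)$. By compactness, it suffices to prove (1.2) when $\|H\|_F\tau\le1/2$. Let $X_1$ be a leading rank-one term of the spectral decomposition of $X$. Then $\|X-X_1\|_F\le\tau$. Define $u$ by $uu^{\mathsf T}=X_1/\langle H,X_1\rangle$. We have $u\in W$ and $\|X-uu^{\mathsf T}\|_F=O(\tau)$.

Since $u$ is a leading eigenvector of $X$, the inequality $\varphi(X,u)\ge0$ reads $g(uu^{\mathsf T})^2\le\kappa\|u\|^2\tau$. Therefore $g(X)\le\sqrt{2\kappa R\tau}+O(\tau)$. $\square$

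**Remark 3.1.** If the original set $\Omega$ is a shadow, then $\Omega\cap\Omega'$ is a shadow with exponent $1/2$. The reformulation then consists only of adding valid semidefinite constraints with auxiliary variables.

### 3.3 Lower bounds for all shadows

Fix $C\subset[-1,1]^d$ as in Lemma 2.1, and let
$$K:=\{(t,ty)\mid0\le t\le1,\ y\in C\}.$$
This set is compact, convex and semialgebraic. By Lemma B in the Appendix, there is a $C^2$ map $\beta:\mathbb R^{1+d}\to\mathbb R^N$ whose first $1+d$ components form the identity, and such that $\beta(K)$ is defined by finitely many equations and weak inequalities of degree at most two. From now on, matrix indices start at $0$.

**Lemma 3.3.** *Let $\Gamma_1\subset\Lambda_1$ be compact, and let $\pi$ be a linear map with $\pi(\Gamma_1)\subseteq K$. Let $L_t:\mathbb R^d\to\mathbb X$, $0<t\le1$, be affine maps that are uniformly bounded on $[-1,1]^d$ and satisfy $\pi L_t(y)=(t,ty)$. Suppose that, for some $c>0$ and $\mu>1$,*
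$$T_1(L_t(y))\le ct^\mu\ \ (y\in[-1,1]^d),\qquad\operatorname{dist}(L_t(y),\Gamma_1)\le ct^\mu\ \ (y\in C).$$
*Then no shadow containing $\Gamma_1$ has exponent $p>1/\mu$.*

**Proof.** Suppose that $\Omega'$ is such a shadow, and put
$$C_t:=\{y\in[-1,1]^d\mid\exists X\in\Omega':\ |X_{ij}-L_t(y)_{ij}|\le ct^\mu\text{ for all }i,j\}.$$
These sets contain $C$, and they are shadows of a size independent of $t$.

Let $y\in C_t$, with witness $X$. Then $T_1(X)=O(t^\mu)$, so $\operatorname{dist}(L_t(y),\Gamma_1)=O(t^{\mu p})$. Applying $\pi$, we find $t'\in[0,1]$ and $y'\in C$ with $\|(t,ty)-(t',t'y')\|=O(t^{\mu p})$. Hence $\|y-y'\|=O(t^{\mu p-1})$, uniformly in $y$.

Thus $C_t\to C$ in the Hausdorff distance as $t\downarrow0$. By Lemma A in the Appendix, $C$ is a shadow. This contradicts its choice. $\square$

**Theorem 3.3.** *There is a compact set $\Omega=\mathbb S^n_+\cap\Xi$, with $\Xi$ a polyhedron in the hyperplane $X_{00}=1$, such that $\operatorname{conv}\Gamma_1$ has exponent $1$ and the largest exponent of a shadow containing $\Gamma_1$ is exactly $1/2$.*

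**Proof.** Put $Z(k):=(1,\beta(k))(1,\beta(k))^{\mathsf T}$. The constraints defining $\beta(K)$ are linear in the entries of $(1,x)(1,x)^{\mathsf T}$. Define $\Xi$ by these linear constraints, the equation $X_{00}=1$, and a sufficiently large bound on the trace. Then $\Gamma_1=Z(K)$.

A point of $\operatorname{conv}\Gamma_1$ is an expectation $X=\mathbb E\,Z(k)$ over a finitely supported distribution on $K$. The mean $\bar k$ lies in $K$. The variance of each coordinate of $k$ is a $2\times2$ minor of $X$. By Taylor's formula and (2.1),
$$\|X-Z(\bar k)\|_F=O(\mathbb E\|k-\bar k\|^2)=O(T_1(X)).$$
So the convex hull has exponent $1$.

Let $\pi$ read $k$ from the first row of a matrix, and let $L_t(y):=Z(0)+Z'(0)(t,ty)$. This matrix is within $O(t^2)$ of the rank-one matrix $Z(t,ty)$, which belongs to $\Gamma_1$ when $y\in C$. Lemma 3.3 with $\mu=2$ excludes exponents above $1/2$. Theorem 3.2 shows that $1/2$ is attained. $\square$

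One factor of a rectangular rank-one matrix can be averaged, with the other fixed, without increasing the rank. This leads to a much larger gap.

**Theorem 3.4.** *There are absolute constants $n_0$ and $d$ with the following property. For every $n\ge n_0$ there is a polytope $\Omega\subset\mathbb R^{n\times(n+d)}$ such that $\operatorname{conv}\Gamma_1$ has exponent $1$, but no shadow containing $\Gamma_1$ has exponent $p\ge2^{-(n-n_0)}$.*

**Proof.** Put $n_0=N+2$ and $q=n-n_0$. For $k=(t,w)\in K$, let $\tau_j=t^{2^j}$ and
$$a(k):=(1,\tau_0,\dots,\tau_q,\beta(\tau_qk)),\qquad b(k):=(a(k),w),\qquad Z(k):=a(k)b(k)^{\mathsf T}.$$

*The polytope.* Vectors $a=(1,\tau_0,\dots,\tau_q,\zeta)$ and $b=(a,w)$ have this form if and only if
$$0\le\tau_0\le1,\quad\|w\|_\infty\le\tau_0,\quad\tau_{j+1}=\tau_j^2\ (j<q),\quad\zeta\in\beta(K),\quad(\zeta_1,\dots,\zeta_{1+d})=\tau_q(\tau_0,w).$$
Indeed, if $\tau_0>0$, the last two conditions give $w/\tau_0\in C$. If $\tau_0=0$, then $w=0$ and $\zeta=\beta(0)$.

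All these conditions are linear in the entries of $ab^{\mathsf T}$. Add the equations $X_{00}=1$ and $X_{0j}=X_{j0}$ for $j<n$, together with sufficiently large bounds on all entries. A rank-one matrix with $X_{00}=1$ is the product of its first column and first row. So we obtain a polytope $\Omega$ with $\Gamma_1=Z(K)$.

*The convex hull.* Let $X=\mathbb E\,Z(k)$ and $\delta=T_1(X)$, and denote means by bars. The entries of $X-\bar a\bar b^{\mathsf T}$ are the covariances of the coordinates of $a$ with those of $b$. They are $2\times2$ minors of $X$, and hence are $O(\delta)$. In particular,
$$\bar\tau_{j+1}=\bar\tau_j^2+O(\delta),\qquad\overline{\tau_qk}=\bar\tau_q\bar k+O(\delta).$$
The coordinates of $\tau_qk$ occur in both $a$ and $b$, so their variances are $O(\delta)$. Taylor's formula gives $\mathbb E\,\beta(\tau_qk)=\beta(\overline{\tau_qk})+O(\delta)$. Therefore $\bar a=a(\bar k)+O(\delta)$ and $\bar b=b(\bar k)+O(\delta)$. It follows that $X=Z(\bar k)+O(\delta)$, with $\bar k\in K$.

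*The lower bound.* Put $a_t:=(1,t,t^2,\dots,t^{2^q},\beta(0))$ and $L_t(y):=a_t(a_t,ty)^{\mathsf T}$. This matrix is affine in $y$ and has rank one. For $y\in C$, it is within $O(t^{2^q+1})$ of $Z(t,ty)$. Let $\pi$ read $(\tau_0,w)$ from the first row, and apply Lemma 3.3 with $\mu=2^q+1$. $\square$

### 3.4 Two further examples

The certificate in Theorem 3.1 uses functions that are not polynomials. The first example shows that polynomial certificates do not suffice.

**Example 3.1.** Let $M\ge4$ be even, and put
$$G:=\{x\in\mathbb R^3\mid x_1^M+x_2^M\le x_3^M,\ 0\le x_3\le1\},\qquad\Gamma_1:=\{(1,x)(1,x)^{\mathsf T}\mid x\in G\}.$$
The set $G$ is second-order cone representable. The PSD matrices with trace at most $4$ and first column in $\{1\}\times G$ form a shadow, which has exponent $1$ by (2.1).

Now take any finite list of nonzero polynomials $g_0=1,g_1,\dots,g_m$ that are nonnegative on $G$, and any level $k\ge1$. Let $\mathcal Q$ consist of the polynomials $\sum_js_jg_j$, with $s_j$ sums of squares and $\deg s_jg_j\le2k$. The moment relaxation [7] consists of the matrices $L((1,x)(1,x)^{\mathsf T})$, where $L$ is a linear functional with $L(1)=1$ and $L\ge0$ on $\mathcal Q$. We show that it has no exponent above $1/M$.

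The lowest homogeneous part of each $g_j$ is nonnegative on the cone generated by $G$. The form $x_1^M+x_2^M-x_3^M$ is irreducible. By Bézout's theorem, a nonzero form of degree less than $M$ vanishes on only finitely many boundary rays of this cone. Hence there is a point $v$ outside the cone at which all the lowest parts of degree less than $M$ are positive. For small $t>0$ and some $c>0$,
$$g_j(tv)\ge-O(t^M)\ \text{ for all }j,\qquad\operatorname{dist}(tv,G)\ge ct.$$

Suppose that $\|x-tv\|^2-\gamma=\sum_js_jg_j\in\mathcal Q$ with $\gamma\ge0$. Since $G$ has interior, integration over $G$ bounds the coefficients of the $s_j$ independently of $t$ and $\gamma$. Evaluation at $tv$ then gives $\gamma=O(t^M)$.

The uniform measure on $G$ is strictly feasible for the moment problem, so there is no duality gap. Thus some admissible $L$ has $L(\|x-tv\|^2)=O(t^M)$. Its covariance matrix has trace $O(t^M)$, and its mean is within $O(t^{M/2})$ of $tv$. The corresponding matrix $X$ satisfies $T_1(X)=O(t^M)$ and $\operatorname{dist}(X,\Gamma_1)\ge ct/2$.

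The second example shows that Theorem 3.2 has no analogue in rank two, even among all convex reformulations.

**Example 3.2.** For an integer $M\ge1$ and $0\le t\le1/2$, let
$$X(t):=V_t\begin{pmatrix}1+t&t^2\\t^2&1-t\end{pmatrix}V_t^{\mathsf T},\qquad V_t:=\begin{pmatrix}1&0\\0&1\\t^M&0\end{pmatrix}.$$
These PSD matrices have rank two, have pairwise different ranges, and satisfy $X_{00}+X_{11}=2$. If $\Omega$ is their convex hull, then $\Gamma_2$ is the curve itself.

The midpoint $X$ of $X(0)$ and $X(t)$ satisfies $T_2(X)\le X_{22}=O(t^{2M})$. Its entries $(X_{00}-1,X_{01})=(t/2,t^2/2)$ are at distance of order $t^2$ from the parabola $\{(s,s^2)\}$. Hence no convex set containing $\Gamma_2$ has exponent above $1/M$.

## 4 Applications to exact penalties

For a compact set $\Omega'\supseteq\Gamma_1$ and $p\in(0,1]$, consider
$$\min_{X\in\Omega'}\Big\{f(X)+\rho\sum_{i\ge2}\sigma_i(X)^p\Big\}.\tag{4.1}$$
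Call (4.1) *exact* if, for all large $\rho$, it has the same global solution set as (1.1) with $r=1$. In [1, Theorems 4.1 and 4.2], exactness is deduced from calmness. The next theorem removes that assumption for $p\le1/2$ in the setting of Theorem 3.2, and shows that this range of $p$ is optimal.

**Theorem 4.1.**

(i) *Let $\Gamma_1$ satisfy the assumptions of Theorem 3.2. There is a compact shadow $\Omega'$ for which (4.1) is exact for every $p\in(0,1/2]$ and every locally Lipschitz $f:\mathbb S^n\to\mathbb R$.*

(ii) *For the systems of Theorems 3.3 and 3.4, problem (4.1) with $\Omega'=\operatorname{conv}\Gamma_1$ is exact for every $p\in(0,1]$ and every locally Lipschitz $f$.*

(iii) *For these systems, let $f=-\operatorname{dist}(\cdot,\Gamma_1)$. Let $p>1/2$ in the case of Theorem 3.3, and $p\ge2^{-(n-n_0)}$ in the case of Theorem 3.4. Then (4.1) is not exact for any compact shadow $\Omega'\supseteq\Gamma_1$.*

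**Proof.** We have $T_1^p\le\sum_{i\ge2}\sigma_i^p\le nT_1^p$. A set with exponent $p$ also has every smaller exponent.

Suppose that $\Omega'$ satisfies (1.2), and let $L$ be a Lipschitz constant of $f$ on $\Omega'$. Comparing $X$ with a nearest point of $\Gamma_1$ shows that the objective of (4.1) is at least
$$\min_{\Gamma_1}f+(\rho-L\kappa)T_1(X)^p.$$
So (4.1) is exact for $\rho>L\kappa$. With Theorems 3.2–3.4, this proves (i) and (ii).

If (4.1) is exact for $f=-\operatorname{dist}(\cdot,\Gamma_1)$, its optimal value is zero for some $\rho$. Then $\operatorname{dist}(X,\Gamma_1)\le\rho nT_1(X)^p$ on $\Omega'$. Theorems 3.3 and 3.4 exclude this for shadows in the stated ranges of $p$, which proves (iii). $\square$

**Remark 4.1.** The case $p=1$ is the difference-of-convex penalty of [1]. For $r=1$, the truncated difference penalty of [1] is $\|X\|_*-\|X\|_F$. It lies between $T_1(X)/2$ and $T_1(X)$ by [1, Appendix, Lemma 2], so (ii) and (iii) hold for it as well.

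## 5 Conclusions

For compact semialgebraic sets of rank-one PSD matrices in a hyperplane missing the origin, the best error bound exponent that semidefinite reformulation can guarantee is exactly $1/2$. The same number is the threshold for guaranteed exactness of the Schatten $p$-norm penalty. Calmness can be out of reach of every semidefinite reformulation even when the convex hull is calm. For rectangular rank-one matrices, no positive exponent can be guaranteed even in that case.

The proof of Theorem 3.2 uses compactness and gives no estimate of the size of the reformulation. We have also not determined whether a calm convex hull guarantees a uniform exponent for shadows in the PSD case with $r\ge2$.

## Appendix

The first lemma is a version for convex sets of the lower semicontinuity of PSD rank [18]. Its proof combines the factorization argument of [8] with a rescaling of the kind used in [19].

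**Lemma A.** *Let $C\subset\mathbb R^d$ be nonempty, compact and convex. Let $C_j\supseteq C$ be shadows of a fixed size $k$ that converge to $C$ in the Hausdorff distance. Then $C$ is a shadow.*

**Proof.** Let $\mathcal F$ be the set of affine functions that are nonnegative on $C$ and have coefficient vector of norm at most $1$. There are positive numbers $\delta_j\to0$ such that $l+\delta_j\ge0$ on $C_j$ for all $l\in\mathcal F$.

Apply conic duality on the smallest face of $\mathbb S^k_+$ containing the feasible matrices of the representation of $C_j$. Slater's condition holds on that face. We obtain PSD matrices of order at most $k+1$ with
$$l(y)+\delta_j=\langle P_j(l),M_j(y)\rangle\qquad(l\in\mathcal F,\ y\in C).$$

Take such a factorization of least order. The ranges of the $P_j(l)$ span the whole space, as do those of the $M_j(y)$, since otherwise we could compress the factorization. Some finite sum of the $P_j(l)$ is therefore positive definite, so the $M_j(y)$ are bounded.

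Maximize the determinant over the closed convex hull of the $M_j(y)$. After a congruence, with the inverse transpose applied to the $P_j(l)$, the maximizer is $I$. First-order optimality gives $\operatorname{tr}M_j(y)\le k+1$. Also $\operatorname{tr}P_j(l)=\langle P_j(l),I\rangle\le\max_Cl+\delta_j$.

Pad the matrices with zeros to order $k+1$, and take a pointwise cluster point by Tychonoff's theorem. This gives $l(y)=\langle P(l),M(y)\rangle$ with PSD factors. Let $\mathcal L$ be the affine hull of $\{(y,M(y))\mid y\in C\}$. The shadow $\{y\mid\exists M\succeq0:\ (y,M)\in\mathcal L\}$ contains $C$, and every $l\in\mathcal F$ is nonnegative on it. So it equals $C$. $\square$

**Lemma B.** *Let $K\subset\mathbb R^m$ be closed and semialgebraic. There is a $C^2$ map $\beta:\mathbb R^m\to\mathbb R^N$ whose first $m$ components form the identity, and such that $\beta(K)$ is defined by finitely many equations and weak inequalities of degree at most two.*

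**Proof.** By the finiteness theorem [14, Theorem 2.7.2], $K=\bigcup_i\bigcap_j\{p_{ij}\ge0\}$ for finitely many polynomials $p_{ij}$. The function $\eta_{ij}=\max(0,-p_{ij})^3$ is $C^2$. It is characterized by
$$\eta_{ij}\ge0,\qquad\eta_{ij}+p_{ij}^3\ge0,\qquad\eta_{ij}(\eta_{ij}+p_{ij}^3)=0.$$
Moreover, $k\in K$ if and only if $\prod_i\sum_j\eta_{ij}(k)=0$.

Let $\beta(k)$ list $k$, $\eta(k)$, and all their monomials up to the largest degree occurring in these conditions. The conditions become linear in the new coordinates. Each monomial of degree at least two is fixed by an equation expressing it as a product of two earlier coordinates. $\square$
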